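\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\Ot}{\widetilde O}

\begin{document}
\title{Dynamical phase transitions in a neural network model with noise:
the limits of universality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the noisy network of Huepe and Aldana, in which each element follows
the sign of a sum of $K$ random inputs with independent, identically
distributed weights. The size of the network tends to infinity before the time
does. Its transition was reported to be of second order, with exponent $1/2$,
for essentially any weight distribution. We prove this for all $K\ge3$ when
the weights are positive and unimodal. Without unimodality, positive weights
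impose no restriction on the local shape of the transition. For all large $K$,
a smooth density of positive weights, depending on $K$, can be chosen so that
the rescaled top of the bifurcation diagram approximates any even polynomial
with negative leading coefficient. In particular, near any noise level the
transition can be of first order, or continuous with exponent exactly $1/(2k)$
for any integer $k\ge1$. If a fraction $O(1/K)$ of the weights may be negative,
then for large $K$ the rescaled dynamics of the magnetization can approximate
any polynomial map, which gives attracting cycles of any period and
horseshoes. In both constructions the prescribed behavior occupies a window of
width $O(K^{-1/2})$ in the magnetization.
\end{abstract}

\section{Introduction}

Networks of binary elements are among the simplest models of gene regulation
\cite{Kauffman} and of neural activity \cite{Hopfield}. When the connections
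are sparse and random, the magnetization of a large network obeys a
one-dimensional recursion \cite{DP}, and questions about collective behavior
become questions about a single map. Huepe and Aldana \cite{HA} found this map
for a noisy threshold network whose weights are drawn independently from a
distribution $P_c$. They concluded that order is lost through a second-order
transition with exponent $1/2$, and suggested that an asymmetric $P_c$ is all
that this requires. Their conclusion needs two facts: the cubic coefficient of
the map is negative, and no ordered state survives once the disordered state is
stable. They confirmed the conclusion for two distributions at $K=11$, but did
not prove either fact in general.

For equal weights the transition is understood rigorously \cite{ES,MMP}, and
other topologies have been treated in \cite{Peixoto}. Different kinds of
transition have been obtained by changing the model: through heavy-tailed
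connectivities \cite{AL}, another form of noise \cite{ADHKL}, or inertia
\cite{Chen}. Higher-order couplings produce oscillations and chaos \cite{WPR}.
For $0/1$ neurons with a positive threshold, Gaussian and Cauchy weights give
transitions of different order \cite{KOT}, and multistability in threshold
models specified by a response function is studied in \cite{Avram}.

These results leave open what the original model can do. If arbitrary random
Boolean rules were allowed, Bernstein's approximation theorem would give any
map at once. Independent weights are much more rigid, especially when they are
positive. Each element then takes a weighted majority vote, and the central
limit theorem pushes the map toward a concave sigmoid. We show that the
conclusion of \cite{HA} is a theorem for positive unimodal weights. For general
positive weights and large $K$ it is false, and the top of the bifurcation
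diagram can be given any shape, on a small scale, by the choice of $P_c$ alone.
The reason is arithmetic: on exact ties between their integer parts, positive
weights can act as negative ones.

Section \ref{sec:model} recalls the model, and section \ref{sec:results} states
the three main theorems. They are proved in section \ref{sec:solution}.
Section \ref{sec:examples} derives the critical exponents, the first-order
transition and the oscillations, and section \ref{sec:conclusions} concludes.

\section{Definition of the model}\label{sec:model}

The network has $N$ elements $\sigma_i\in\{-1,+1\}$. Element $i$ reads $K$
elements $i_1,\dots,i_K$, chosen independently and uniformly, with independent
weights $c_{ij}$ of law $P_c$. The linkages and weights are fixed in time. At
each step, independently for each $i$,
\[
\sigma_i(t+1)=\pm\sgn\sum_{j=1}^K c_{ij}\sigma_{i_j}(t),
\]
where the minus sign is taken with probability $\eta\in[0,1/2]$. A tie is
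settled by a fair coin, so in expectations we put $\sgn0=0$.

Let $\E_s$ denote expectation over independent weights $c_1,\dots,c_K$ and
independent spins $\sigma_1,\dots,\sigma_K$ of mean $s$. Define
\begin{equation}\label{eq:M}
S=\sum_{j=1}^Kc_j\sigma_j,\qquad M(s)=\E_s\sgn S,\qquad R(s)=\frac{M(s)}{s}.
\end{equation}
The function $M$ is an odd polynomial. Suppose that the initial spins have mean
$s(0)$ and are independent of each other and of the network. For fixed $t$, the
ancestors of two given elements to depth $t$ form disjoint trees with
probability $1-O(1/N)$. By the first two moments, the magnetization at time $t$
converges in probability as $N\to\infty$. Its limit satisfies the equation of
\cite{HA},
\begin{equation}\label{eq:map}
s(t+1)=T_\eta(s(t)),\qquad T_\eta=(1-2\eta)M .
\end{equation}
As in that paper, we take this limit first and then study \eqref{eq:map}.

The nonzero fixed points lie on the \emph{bifurcation curve}
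\begin{equation}\label{eq:curve}
\eta=\eta^*(s):=\frac12\Bigl(1-\frac1{R(s)}\Bigr),
\qquad\text{and we set }\eta_c=\eta^*(0).
\end{equation}
When $M$ is nondecreasing, the \emph{order parameter} $\Psi(\eta)$ is the limit
of $s(t)$ from $s(0)=1$. It is the largest fixed point of $T_\eta$.

For positive weights $M$ is nondecreasing. Moreover
$M'(0)=\sum_j\E_0[\sigma_j\sgn S]$, and each term has a nonnegative
conditional mean given the weights. Multiplying the $j$th term by
$c_j/\max_ic_i$ gives
\begin{equation}\label{eq:slope}
M'(0)\ \ge\ \E_0\frac{|S|}{\max_jc_j}\ \ge\ 1,
\end{equation}
where the last step is Jensen's inequality given the weights and the spin
of the largest one. In particular $R>0$ on $[0,1]$.

\section{Statement of the results}\label{sec:results}

The first theorem gives a large class on which the prediction of \cite{HA} is
correct. Point masses count as unimodal.

\begin{theorem}\label{thm:unimodal}
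Let $P_c$ be the law of $a+\xi$, where $a\ge0$ is unimodal and $\xi$ is
independent, symmetric and unimodal ($\xi=0$ is allowed). For every $K$, the map
$M$ is nondecreasing and concave on $[0,1]$. If $M'(0)\le1$, then $\Psi=0$ for
all $\eta>0$. If $M'(0)>1$, then $M'''(0)<0$, the curve $\eta^*$ is strictly
decreasing, $\Psi=0$ for $\eta\ge\eta_c$, and
\[
\Psi\sim M'(0)\Bigl(\frac{12(\eta_c-\eta)}{|M'''(0)|}\Bigr)^{1/2}
\qquad(\eta\uparrow\eta_c).
\]
The case $M'(0)>1$ holds whenever $K\ge3$ and the weights are positive.
\end{theorem}

The second theorem is the main result.

\begin{theorem}\label{thm:diagram}
Let $q$ be an even real polynomial of degree $2k\ge2$, with $q(0)=0$ and
negative leading coefficient. Let $\eta_0\in(0,1/2)$, $\rho\ge1$ and
$\varepsilon>0$. For every sufficiently large $K$ there are a law $P_c$, with a
$C^\infty$ density compactly supported in $(0,\infty)$, and a number
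$v\in(0,K^{-1/2})$ such that $|\eta_c-\eta_0|<\varepsilon$ and the rescaled
curve
\[
Q(x)=\frac{\eta^*(x/\sqrt K)-\eta_c}{v}
\]
has the following properties.
\begin{enumerate}
\item[(i)] $Q$ is analytic on the complex disc $|x|\le\rho$, and
$|Q-q|\le\varepsilon$ there.
\item[(ii)] $Q(x)=q(x)+O(x^{2k+2})$ as $x\to0$.
\item[(iii)] $Q(x)\le\varepsilon+\max_{y\ge\rho}q(y)$ for
$\rho\le x\le\sqrt K$.
\end{enumerate}
\end{theorem}

Property (ii) prescribes the Taylor coefficients exactly, which is needed to
obtain critical exponents. Property (iii) controls the rest of the diagram. It
allows us to ensure that the prescribed piece is the one at which order
actually disappears.

With positive weights every orbit of \eqref{eq:map} is monotone. A few
inhibitory weights remove this restriction too.

\begin{theorem}\label{thm:dynamics}
Let $g$ be a real polynomial and let $\rho,\varepsilon>0$. There is
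$s_0\in(0,1)$ with the following property. For every sufficiently large $K$
there are a law $P_c$ with a compactly supported $C^\infty$ density, giving
probability $O(1/K)$ to negative weights, and a decreasing affine function
$\mu\mapsto\eta_\mu$ from $[-\rho,\rho]$ to $(0,1/2)$, such that
\[
\Bigl|\sqrt K\,\bigl(T_{\eta_\mu}(s_0+x/\sqrt K)-s_0\bigr)-g(x)-\mu\Bigr|
\le\varepsilon
\]
for all complex $|x|\le\rho$ and all $\mu\in[-\rho,\rho]$.
\end{theorem}

\section{Analytic solution}\label{sec:solution}

Throughout, $H=\sqrt K$, and $\varphi$ and $\Phi$ are the standard Gaussian
density and distribution function.

\subsection{Unimodal weights}\label{sec:unimodal}

We prove Theorem \ref{thm:unimodal}. The argument also proves concavity in a
lattice case needed later, in which $\xi=0$ and $a$ has a nonincreasing mass
function on $\{1,2,\dots\}$. In that case all intervals below are intervals of
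integers.

A unimodal law is a mixture of uniform laws on a nested family of compact
intervals, single points included. Consider the difference of independent
uniform variables on two nested intervals. Either it vanishes, or its density
(or mass function) is largest at $0$ and monotone on each side of $0$. Mixing
gives two classical facts.
\begin{itemize}
\item If $a'$ is an independent copy of $a$, then $a-a'$ is symmetric and
unimodal \cite{HL}.
\item A sum of independent symmetric unimodal variables is symmetric and
unimodal \cite{Wintner}.
\end{itemize}

Write $S=\Xi+\sum_ja_j\sigma_j$, where $\Xi=\sum_j\xi_j\sigma_j$. The variable
$\Xi$ is symmetric, unimodal and independent of the $a_j$ and $\sigma_j$. Hence
$M$ is nondecreasing, and $M$ is linear if $K\le2$. For $K\ge3$, differentiating
twice gives
\[
M''(s)=-K(K-1)\,\E_s\,h\Bigl(\Xi+\sum_{j\ge3}a_j\sigma_j\Bigr),
\]
where $h(z)=-\E_0[\sigma_1\sigma_2\sgn(z+a_1\sigma_1+a_2\sigma_2)]$. The
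function $h$ is odd, and for $z>0$
\[
h(z)=\tfrac14\E\bigl[\sgn(z-|a_1-a_2|)-\sgn(z-a_1-a_2)\bigr]\ge0 .
\]

Suppose that $i$ of the spins $\sigma_3,\dots,\sigma_K$ are positive and
$l=K-2-i$ are negative, with $i>l$. Pair each negative spin with a positive
one. The argument of $h$ becomes $D+d$, where $D$ is symmetric and unimodal and
$d\ge0$ is independent of $D$. If $D$ is uniform on $[-r,r]$, then the integral
(or sum) of $h$ over $[d-r,d+r]$ is nonnegative, because the part symmetric
about $0$ cancels. By mixing, $e_i:=\E h(D+d)\ge0$. Exchanging $i$ and $l$
changes the sign of the expectation, and so
\begin{equation}\label{eq:concave}
M''(s)=-\frac{K(K-1)}{2^{K-2}}\sum_{i>l}\binom{K-2}{i}e_i\,(1-s^2)^l
\bigl[(1+s)^{i-l}-(1-s)^{i-l}\bigr].
\end{equation}
Thus $M$ is concave on $[0,1]$, and $R(s)\le M'(0)$. This settles the case
$M'(0)\le1$.

If $M'(0)>1\ge M(1)$, then $M$ is not linear and some $e_i$ is positive. By
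\eqref{eq:concave}, $M''<0$ on $(0,1)$ and $M'''(0)<0$. Therefore $R$ is
positive and strictly decreasing, and
\[
\eta^*(s)=\eta_c+\frac{M'''(0)}{12M'(0)^2}s^2+O(s^4).
\]
The statements about $\Psi$ follow.

Finally let the weights be positive and $K\ge3$. With positive probability they
are all close to one positive number. Since
$\E_0|\sigma_1+\dots+\sigma_K|\ge3/2$, the last inequality in \eqref{eq:slope}
is strict. \qed

\subsection{Complex magnetization and smoothing}\label{sec:tools}

Two simple devices are used in both constructions.

For complex $s$, define $\E_s$ by giving each spin configuration the weight
$\prod_j(1+s\sigma_j)/2$. Expectations still factorize over disjoint sets of
spins, $\E_s1=1$, $\E_s\sigma_j=s$, and \eqref{eq:M} remains valid. Let
$s=s_0+x/H$, with $s_0\in(-1,1)$ fixed and $x$ in a fixed disc. Then
$(|1+s|+|1-s|)/2=1+O(1/K)$. Taking absolute values term by term gives
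\begin{equation}\label{eq:dom}
|\E_sX|\le O(1)\,\E_\beta|X|,\qquad
\beta=\frac{|1+s|-|1-s|}{|1+s|+|1-s|}=s_0+O(1/H),
\end{equation}
for any random variable $X$. This also holds conditionally on information about
the weights. By Vitali's theorem, locally bounded analytic functions of $x$ that
converge for real $x$ converge locally uniformly on $\mathbb C$.

Next, a law with finite support can be smoothed \emph{without changing $M$}.
Add to each weight an independent symmetric variable $\xi_j$ with a $C^\infty$
density and very small support. This preserves the sign of every nonzero value
of $S$. When $S=0$, the new sign is that of $\sum_j\xi_j\sigma_j$, which is a
fair coin independent of the spins and of the original weights. It is therefore
enough to construct laws with finite support.

\subsection{Distribution of the input function}\label{sec:input}

For a bounded even function $n$, put
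\[
V_n(x)=\frac1x\int_0^x(n*\varphi)(z)\,dz .
\]
This function is even and entire, it is linear in $n$, and
$|V_n|\le\sup|n|$ on the real line.

\begin{proposition}\label{prop:main}
Let $\mathcal N$ be a uniformly bounded family of continuous, even, nonnegative
functions. Suppose that they are supported in a common compact interval and
have a common value $\Lambda=\int_0^\infty n>0$. For all large $K$ there is
$\gamma\in(0,K^{-9/8})$, and for each $n\in\mathcal N$ there are a real number
$\kappa$ and a law $P_n$ with finite support in $[1/2,K]$, such that the
following hold. Put
\[
V^K(x)=\frac{R(x/H)-\kappa}{\gamma H}.
\]
As $K\to\infty$, uniformly in $n\in\mathcal N$:
\begin{enumerate}
\item[(a)] $V^K-V_n\to0$ locally uniformly on $\mathbb C$;
\item[(b)] $\sup_{\rho\le x\le H}V^K(x)\le\sup_{x\ge\rho}V_n(x)+o(1)$ for each
$\rho\ge1$;
\item[(c)] $R(0)\to\infty$.
\end{enumerate}
For fixed $K$, the laws $P_n$ are supported in a common finite set and depend
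affinely on $n$.
\end{proposition}

The construction has three classes of weights. About $\log K$ large integer
weights make the response almost linear for $s$ of order $1/H$. On the rare
event that they are absent, the many small weights produce a majority vote,
which is concave. We cancel this term by making the small weights vote
\emph{against} their majority on ties. What remains is the effect of a single
medium weight, whose distribution is free.

\begin{proof}
\emph{Step 1: the law.} Put $\alpha=H^{-1/4}$, and let
$L\in[\log H,3\log H]$ be chosen below. Each weight is independently
\begin{itemize}
\item \emph{large} with probability $L/K$, and then uniform on
$\{1,\dots,K\}$;
\item \emph{medium} with probability $\alpha\Lambda/K$, and then equal to
$\lceil Hy\rceil$, where $y$ has density $n/\Lambda$ on $(0,\infty)$;
\item \emph{small} otherwise, and then equal to $1-1/(2K)$.
\end{itemize}
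Let $b$ and $m$ be the numbers of large and medium weights, and let $B$ and $Y$
be their contributions to $S$. Let $Z$ be the sum of the spins attached to
small weights, and put $W=Z+Y$. Then $S=B+W-Z/(2K)$. Since $B+W$ is an integer
and $|Z|\le K$,
\begin{equation}\label{eq:tie}
\sgn S=\sgn(B+W)-\mathbf 1_{\{B+W=0\}}\sgn Z .
\end{equation}

Let $u$ be the uniform mass function on $\{\pm1,\dots,\pm K\}$, and define
\[
P_0=\Prob(b=m=0)=\Bigl(1-\frac{L+\alpha\Lambda}{K}\Bigr)^K,\qquad
\theta=\E\bigl[\mathbf 1_{\{b\ge3\}}u^{*b}(0)\bigr].
\]
Clearly $\theta\le1/(2K)$. For even $b$, the Cauchy--Schwarz inequality gives
$u^{*b}(0)=\sum_ju^{*b/2}(j)^2\ge1/(bK+1)$. For large $K$, the probability that
$b$ is even and lies in $[4,2L]$ exceeds $1/3$. Hence $\theta\ge1/(7LK)$.

At $L=\log H$ we have $P_0\sim1/H>\theta$. At $L=3\log H$ we have
$P_0\le H^{-3}<\theta$. By continuity we can fix $L$, depending only on $K$ and
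$\Lambda$, so that
\begin{equation}\label{eq:balance}
P_0=\theta .
\end{equation}
Set $\gamma=\alpha P_0$. We write $\Ot$ for bounds up to a fixed power of
$\log K$. Then
\begin{equation}\label{eq:sizes}
\gamma<K^{-9/8},\qquad \gamma^{-1}=\Ot(H^{9/4}),\qquad
\Prob(b\le2)=\Ot(1/K).
\end{equation}

\emph{Step 2: at least three large weights.} In Steps 2 and 3 we take $s=x/H$,
where $x$ lies either in a fixed complex disc or in the real interval
$[0,H^{1/3}]$. In the second case \eqref{eq:dom} holds trivially with
$\beta=s$. Put $\zeta=(1+|x|)/H$.

The event that $b$ or $m$ exceeds $\log^2K$ has probability $O(K^{-10})$. We
discard it, at this cost in $M$ and in $\theta$. Now condition on the classes
of all the weights. Then $b|s|\le1$ for large $K$, and binomial moment bounds
give
\begin{equation}\label{eq:moments}
\E_\beta|W|^r=\Ot\bigl((K\zeta)^r\bigr),\qquad r=1,2,3 .
\end{equation}

Let $\tilde u(j)=u(j)\sgn j$. The mass function of $B$ is
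\[
p=(u+s\tilde u)^{*b}=\sum_{i=0}^bs^ip_i,\qquad
p_i=\binom bi u^{*(b-i)}*\tilde u^{*i}.
\]
Put $G_i(w)=\sum_jp_i(j)\sgn(w+j)$, so that
$G(w):=\E_s\sgn(w+B)=\sum_is^iG_i(w)$. The function $G_i$ is odd for even $i$
and even for odd $i$.

Let $\Delta$ be the forward difference on $\mathbb Z$. Both $u$ and $\tilde u$
have $\ell^1$ norm $1$ and supremum norm $1/(2K)$, and their differences have
$\ell^1$ norm $2/K$. Also $\Delta G_i(w)=p_i(-w)+p_i(-w-1)$. Placing the
differences on distinct convolution factors, we get $|G_i|\le\binom bi$ and
\begin{equation}\label{eq:diff}
\|\Delta^{r-1}p_i\|_\infty+\|\Delta^rG_i\|_\infty
=O\Bigl(\binom biK^{-r}\Bigr),\qquad 1\le r\le\min(b,3).
\end{equation}

Suppose that $b\ge3$. By parity and \eqref{eq:diff},
\begin{align*}
G_0(w)&=wG_0(1)+O(|w|^3/K^3),\\
G_1(w)&=G_1(0)+O(bw^2/K^2),\\
G_2(w)&=O(b^2|w|/K).
\end{align*}
The terms with $i\ge3$ add up to $O(b^3|s|^3)$. Therefore
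\[
G(w)=wG_0(1)+sG_1(0)+O\bigl((|w|/K+b|s|)^3\bigr).
\]
Since $\E_sW$ is exactly linear in $s$, \eqref{eq:dom} and \eqref{eq:moments}
give
\begin{equation}\label{eq:linear}
\E_s\sgn(B+W)=\kappa_{b,m}\,s+\Ot(\zeta^3),
\end{equation}
where $\kappa_{b,m}$ is real and does not depend on $s$.

For the tie term, \eqref{eq:diff} gives
$p(-w)=u^{*b}(0)+O(|w|/K^2+b|s|/K)$. Let
$U(s)=\E_s\sgn(\sigma_1+\dots+\sigma_K)$. The sign in this expectation can
differ from $\sgn Z$ only when $|Z|\le b+m$. That event has probability
$\Ot(1/H)$ when the spins have mean $\beta$. Using $u^{*b}(0)\le1/K\le\zeta^2$,
we obtain
\begin{equation}\label{eq:tieterm}
\E_s\bigl[\mathbf 1_{\{B+W=0\}}\sgn Z\bigr]
=\E_s[p(-W)\sgn Z]=u^{*b}(0)U(s)+\Ot(\zeta^3).
\end{equation}
Average \eqref{eq:linear} and \eqref{eq:tieterm} over the classes. By
\eqref{eq:tie}, the contribution of $b\ge3$ to $M(s)$ is
\begin{equation}\label{eq:many}
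\kappa s-\theta U(s)+\Ot(\zeta^3),
\end{equation}
where $\kappa$ is the corresponding average of the $\kappa_{b,m}$.

\emph{Step 3: fewer large weights.} If $b\in\{1,2\}$, then
$G(w)=O(|w|/K+|s|)$ and $\|p\|_\infty=O(1/K)$. By \eqref{eq:sizes}, these cases
contribute $\Ot(\zeta/K)=\Ot(\zeta^3)$.

The case $b=m=0$ contributes $P_0U(s)$. By \eqref{eq:balance}, this cancels the
middle term of \eqref{eq:many} exactly. The case $b=0$, $m\ge2$ has probability
$O(\alpha^2P_0)=o(\gamma)$.

The remaining case, $b=0$ and $m=1$, has probability $\gamma\Lambda(1+o(1))$.
Let $F_K(x)$ be the conditional expectation of $\sgn S$ in this case. By
\eqref{eq:sizes} and $|x|\le H^{1/3}$,
\[
\gamma^{-1}\Ot(\zeta^3)=\Ot\bigl((1+|x|)H^{-1/12}\bigr).
\]
Collecting the cases, we find, uniformly over the stated range of $x$,
\begin{equation}\label{eq:expansion}
\frac{M(s)-\kappa s}{\gamma}=\Lambda F_K(x)+o(1)\,(1+|x|).
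\end{equation}
The left side equals $xV^K(x)$.

For fixed real $x$, the variable $Z/H$ is asymptotically Gaussian with mean $x$
and variance $1$, and the spin of the medium weight is asymptotically fair.
Given $y$, the conditional expectation of $\sgn S$ thus tends to
$\Phi(x+y)+\Phi(x-y)-1$. Vitali's theorem and dominated convergence in $y$ give
\[
\Lambda F_K(x)\longrightarrow
\int_0^\infty\bigl[\Phi(x+y)+\Phi(x-y)-1\bigr]n(y)\,dy=xV_n(x),
\]
locally uniformly on $\mathbb C$ and uniformly in $n$. The last equality holds
because both sides vanish at $0$ and have derivative $n*\varphi$. Dividing by
$x$ and using the maximum principle proves (a).

\emph{Step 4: the rest of the curve.} Since $|F_K(x)|\le1$ for real $x$,
\eqref{eq:expansion} gives
\begin{equation}\label{eq:tail}
V^K(x)\le\Lambda/x+o(1)
\end{equation}
uniformly for $1\le x\le H^{1/3}$. We extend this to $x\le H$ by comparison with
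a concave map.

Replace the small weights by $1$. Replace the law of the medium weights by a
nonincreasing mass function on $\{1,2,\dots\}$ with the same mean and with
values $O(H)$. A mixture of the uniform laws on $\{1,\dots,r\}$ and
$\{1,\dots,r+1\}$, for a suitable $r$, has these properties. The resulting
weight law has a nonincreasing mass function. By section \ref{sec:unimodal},
its map $\widetilde M$ is concave on $[0,1]$. We claim that
\begin{equation}\label{eq:compare}
\sup_{0\le s\le1}|M(s)-\widetilde M(s)|=\Ot(1/K).
\end{equation}
The event $b\le2$ is covered by \eqref{eq:sizes}. For real $s\in[0,1]$, the mass
function $u+s\tilde u$ is bounded by $1/K$, and its difference has $\ell^1$ norm
$2/K$. So for $b\ge3$ a tie has probability at most $1/K$, and
$\|\Delta^2G\|_\infty=O(K^{-2})$. Given the classes and $Z$, the old and new
medium sums have the same mean and are $O(mH)$. Expanding $G$ to first order
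about $Z$ bounds the difference of the expectations by $O(m^2H^2/K^2)$. Since
$\E m^2=O(1)$, this proves \eqref{eq:compare}.

Let $s_1=H^{-2/3}$. Since $\widetilde M(s)/s$ is nonincreasing,
\eqref{eq:compare} gives
\[
R(s)\le R(s_1)+\Ot\bigl(1/(Ks_1)\bigr)=R(s_1)+\Ot(H^{-4/3}),
\qquad s_1\le s\le1 .
\]
As $(\gamma H)^{-1}=\Ot(H^{5/4})$, it follows that
$V^K(x)\le V^K(H^{1/3})+o(1)\le o(1)$ for $x\ge H^{1/3}$. Hence \eqref{eq:tail}
holds on all of $[1,H]$. To obtain (b), use (a) on $[\rho,X]$ and
\eqref{eq:tail} beyond $X$. Then let $X\to\infty$, recalling that $V_n\ge0$ on
the real line.

\emph{Step 5: the slope.} All weights are at most $K$. With probability tending
to $1$, at least $L/4$ of them exceed $K/2$. By Khintchine's inequality, the
conditional mean of $|S|$ at $s=0$ is at least a constant times
$(\sum_jc_j^2)^{1/2}$. So \eqref{eq:slope} bounds $R(0)$ below by a constant
times $\sqrt L$, which proves (c).
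\end{proof}

\subsection{Computing the bifurcation diagram}\label{sec:diagram}

We now prove Theorem \ref{thm:diagram}. Write $q_*=\max_{y\ge\rho}q(y)$. By
``the disc'' we mean $|x|\le\rho$.

\emph{Step 1: parameters for the Taylor coefficients.} For an even function
$\chi$, the coefficient of $x^{2i}$ in $V_\chi$ is
$\int\chi\,\varphi^{(2i)}/(2i+1)!$. The even functions
$1,\varphi'',\dots,\varphi^{(2k)}$ are linearly independent on $[-1,1]$. Hence
there are continuous even functions $\chi_1,\dots,\chi_k$, supported in
$[-1,1]$, with
\[
\int\chi_j=0,\qquad V_{\chi_j}(x)-V_{\chi_j}(0)=x^{2j}+O(x^{2k+2}).
\]
Fix $\tau\in(0,\varepsilon/10)$ so small that
$|\sum_jt_jV_{\chi_j}|\le\varepsilon/10$, on the disc and on the real line, for
all $t\in[-\tau,\tau]^k$.

\emph{Step 2: the medium weights.} Convolution with $\varphi$ preserves the
leading term of a polynomial, so it is invertible on polynomials. Let $n_*$ be
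the even polynomial with $n_**\varphi=(xq)'$. Its leading coefficient is
negative. For $C>0$, the function $\max(C+n_*,0)$ has compact support, and
\[
V_{\max(C+n_*,0)}=C+w_C,\qquad w_C=V_{\max(n_*,-C)}.
\]
By dominated convergence, $w_C\to q$ locally uniformly on $\mathbb C$ as
$C\to\infty$. On the real line $w_C$ is nonincreasing in $C$, and $w_C(x)\to-C$
as $x\to\infty$. Consequently $w_C\le q_*$ outside a fixed bounded interval for
all large $C$. We can therefore fix $C$ such that
\[
|w_C-q|\le\tau/4\ \text{ on the disc},\qquad
w_C\le q_*+\tau\ \text{ on }[\rho,\infty),
\]
and such that all the functions
\[
n_t=\max(C+n_*,0)+\sum_jt_j\chi_j,\qquad t\in[-\tau,\tau]^k,
\]
are nonnegative and nonzero. They have a common integral, so Proposition
\ref{prop:main} applies to this family. Let $R_t$ and $V^K_t$ be the functions
that it provides.

\emph{Step 3: the noise level.} We move the transition to $\eta_0$ by adding
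widely separated weights. Separation of scales is a familiar device in extremal
problems for independent, identically distributed variables; see for instance
\cite{BF}. Let $r_0=1/(1-2\eta_0)$ and
\[
\omega_t=\frac{r_0-1}{R_t(0)-1}.
\]
By (c), $0<\omega_t<1$ for large $K$. Replace each weight independently, with
probability $1-\omega_t^{1/K}$, by $(2K)^{i+1}$, where $i$ is uniform on
$\{1,\dots,I\}$.

With probability $\omega_t$ nothing is replaced. Otherwise, except on an event
of probability at most $K^2/I$, the largest weight exceeds the sum of all the
others. The element then copies one spin. So the new law has
\[
R(s)=1-\omega_t+\omega_tR_t(s)+O_K(1/I),
\]
uniformly in $t$ and in complex $|s|\le1$. For each $K$ we take $I$ so large
that this error is $o(\gamma H\min_t\omega_t)$. Then $R(0)\to r_0$, and so
$\eta_c\to\eta_0$. Put
\[
D_t(x)=\frac{R(x/H)-R(0)}{\omega_t\gamma H},\qquad
v=\frac{\omega_t\gamma H}{2R(0)^2},\qquad
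\delta=\frac{\omega_t\gamma H}{R(0)}.
\]
Then $D_t=V_t^K-V_t^K(0)+o(1)$, $v<K^{-1/2}$ and $\delta\to0$. By
\eqref{eq:curve}, the rescaled curve is
\[
Q_t=\frac{D_t}{1+\delta D_t}.
\]
For large $K$, part (a) shows that $Q_t$ is analytic on the disc and satisfies
there
\begin{equation}\label{eq:close}
\Bigl|Q_t-q-\sum_jt_j\bigl(V_{\chi_j}-V_{\chi_j}(0)\bigr)\Bigr|\le\tau .
\end{equation}
This gives (i) for every $t$.

On $[\rho,H]$ we have $1+\delta D_t=R(x/H)/R(0)>0$, and hence $Q_t\le D_t$. By
(a) and (b), on this interval
\[
Q_t\le\sup_{x\ge\rho}V_{n_t}(x)-V_{n_t}(0)+o(1)
\le q_*+\tfrac54\tau+\tfrac15\varepsilon+o(1).
\]
This gives (iii) for every $t$.

\emph{Step 4: exact coefficients.} Fix a large $K$ and the corresponding $I$.
Let $\Gamma(t)\in\mathbb R^k$ list the coefficients of $x^2,\dots,x^{2k}$ in
$Q_t-q$. The weights take values in a fixed finite set, with probabilities
continuous in $t$, so $\Gamma$ is continuous. Since $\rho\ge1$,
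\eqref{eq:close} and Cauchy's estimates give $\|\Gamma(t)-t\|_\infty\le\tau$.
Thus $t\mapsto t-\Gamma(t)$ maps the cube $[-\tau,\tau]^k$ into itself. By
Brouwer's theorem there is a $t$ with $\Gamma(t)=0$. As $Q_t$ is even and
$Q_t(0)=0$, this is (ii). Smoothing as in section \ref{sec:tools} completes the
proof. \qed

\subsection{Dynamics with inhibitory weights}\label{sec:dynamics}

We prove Theorem \ref{thm:dynamics}. A few strong inhibitory weights create a
fixed point with a large negative slope. Rare excitatory weights then add a
prescribed increasing function near that point.

\emph{Step 1: a large negative slope.} Let $J$ be the difference of independent
Poisson variables with means $\lambda(1+s)/2$ and $\lambda(1-s)/2$. Put
\[
f(s)=\Prob_s(J=0)-\E_s\sgn J=2\Prob_s(J\le0)-1 .
\]
Then $f(0)=\Prob_0(J=0)$ and
$f'(s)=-\lambda[\Prob_s(J=0)+\Prob_s(J=1)]$. For $s=z/\lambda$ with $z$
bounded, the local central limit theorem shows that both probabilities are
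asymptotic to $(2\pi\lambda)^{-1/2}$ as $\lambda\to\infty$, uniformly in $z$.
Hence $\sqrt{2\pi\lambda}\,f(z/\lambda)\to1-2z$, together with the first
derivative.

Given $A_0>0$, choose $z\in(0,1/2)$ with $2z/(1-2z)>A_0$, and then choose
$\lambda$ large. The point $s_0=z/\lambda$ satisfies
\begin{equation}\label{eq:s0}
0<s_0<\tfrac12,\qquad f(s_0)>s_0,\qquad
A:=-\frac{s_0f'(s_0)}{f(s_0)}>A_0 .
\end{equation}
Put $\tau=(1-s_0^2)^{1/2}\in[1/2,1]$, and let $\varphi_\tau$ be the centered
Gaussian density of variance $\tau^2$.

\emph{Step 2: the law.} Let $n\ge0$ be bounded and compactly supported on
$\mathbb R$, with $\Lambda=\int_{\mathbb R}n>0$. Each weight is independently
\begin{itemize}
\item $-2K^2$ with probability $\lambda/K$;
\item $\lceil Ks_0+Hy\rceil$ with probability $\Lambda/(HK)$, where $y$ has
density $n/\Lambda$;
\item $1$ otherwise.
\end{itemize}
Let $J_K$ be the sum of the spins of the first class, and let $W$ be the
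contribution of the other two classes to $S$. For large $K$ we have
$|W|\le K^2$, and so
\[
M(s)=f_K(s)+\E_s\bigl[\mathbf 1_{\{J_K=0\}}(\sgn W-1)\bigr],
\]
where $f_K(s)=\Prob_s(J_K=0)-\E_s\sgn J_K$. The size of the first class has
bounded exponential moments and converges to a Poisson variable. Therefore
$f_K\to f$ locally uniformly on $\mathbb C$.

Let $s=s_0+x/H$, with $x$ in a fixed disc. The second class has one member with
probability $(1+o(1))\Lambda/H$, and more than one with probability
$O(H^{-2})$. The event that $W\le0$ although this class contains no negative
spin has exponentially small probability, when the spins have real mean
$s_0+O(1/H)$. By \eqref{eq:dom}, $H(M-f_K)$ is thus bounded on the disc.

For real $x$, the sum of the spins of the third class is
$Ks_0+H(x+\tau G)$, where $G$ is asymptotically standard Gaussian and
asymptotically independent of $J_K$. The spin of a single member of the second
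class is negative with probability tending to $(1-s_0)/2$. Hence
\[
H(M-f_K)(s_0+x/H)\longrightarrow
-(1-s_0)\Prob_{s_0}(J=0)\int\Phi\Bigl(\frac{y-x}{\tau}\Bigr)n(y)\,dy .
\]
By Vitali's theorem this holds locally uniformly on $\mathbb C$.

Define $\eta_\mu$ by
\[
1-2\eta_\mu=\frac{s_0+(g(0)+\mu)/H}{M(s_0)} .
\]
The right side tends to $s_0/f(s_0)\in(0,1)$. We conclude that, locally
uniformly in $x$ and $\mu$,
\begin{equation}\label{eq:limitmap}
H\bigl(T_{\eta_\mu}(s_0+x/H)-s_0\bigr)\longrightarrow
g(0)+\mu+\int_0^x\bigl(d\,(n*\varphi_\tau)(z)-A\bigr)\,dz,
\end{equation}
where the constant $d=s_0(1-s_0)\Prob_{s_0}(J=0)/f(s_0)$ is positive.

\emph{Step 3: choice of $n$.} For each $\tau\in[1/2,1]$, let $n_\tau$ be the
polynomial with $n_\tau*\varphi_\tau=g'$. Its coefficients are bounded
uniformly in $\tau$. Put $\varepsilon'=\varepsilon/(4\rho)$, and make the
following choices in order.
\begin{enumerate}
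\item Choose $y_1$ so that $(n_\tau\mathbf 1_{[-y_1,y_1]})*\varphi_\tau$ is
within $\varepsilon'$ of $g'$ on $|x|\le\rho$, for all $\tau\in[1/2,1]$.
\item Choose $A_0>\sup_\tau\sup_{|y|\le y_1}|n_\tau(y)|$. Take $\lambda$ and
$s_0$ as in \eqref{eq:s0}, which fixes $A$, $\tau$ and $d$.
\item Choose $y_2\ge y_1$ so that $A\mathbf 1_{[-y_2,y_2]}*\varphi_\tau$ is
within $\varepsilon'$ of $A$ on $|x|\le\rho$.
\end{enumerate}
The function
$n=(n_\tau\mathbf 1_{[-y_1,y_1]}+A\mathbf 1_{[-y_2,y_2]})/d$ is nonnegative and
nonzero. For this $n$, the limit in \eqref{eq:limitmap} is within
$\varepsilon/2$ of $g(x)+\mu$. Taking $K$ large and smoothing the law completes
the proof. \qed

\section{Examples of the analytic solution}\label{sec:examples}

\emph{The classical exponent.} Both distributions simulated in \cite{HA}, the
point mass at $1$ and the uniform law on $[0,1]$, are covered by Theorem
\ref{thm:unimodal} for every $K\ge3$. So are the gamma, lognormal and Pareto
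laws, with no moment condition. The theorem also applies to Gaussian weights of
positive mean.

The exponent $1/2$ also appears for any \emph{fixed} law with positive mean and
finite variance, once $K$ is large. The central limit theorem and section
\ref{sec:tools} give $M(x/H)\to2\Phi(\nu x)-1$ locally uniformly on
$\mathbb C$, where $\nu=\E c/(\E c^2)^{1/2}$. Together with $|M|\le1$, this
shows that for large $K$ we have $R(0)>1$, $R''(0)<0$, and $|R(s)|<R(0)$ on
$(0,1]$. The laws in Theorem \ref{thm:diagram} must therefore, in general,
depend on $K$.

\emph{The exponents $1/(2k)$.} Apply Theorem \ref{thm:diagram} with
$q=-x^{2k}$, $\rho=1$ and $\varepsilon<\eta_0$. By (i), (ii) and the maximum
principle,
\[
|Q(x)+x^{2k}|\le\varepsilon|x|^{2k+2},\qquad|x|\le1 .
\]
By (iii), $Q\le\varepsilon-1$ for $x\ge1$. Hence $\eta^*(s)<\eta_c$ for all
$s\in(0,1]$, and $\Psi=0$ for $\eta\ge\eta_c$. As $\eta\uparrow\eta_c$, all
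positive fixed points tend to $0$, and
\[
\Psi\sim\frac1{\sqrt K}\Bigl(\frac{\eta_c-\eta}{v}\Bigr)^{1/(2k)} .
\]
Since $R$ is an even polynomial, these are the only exponents that a continuous
onset at a positive noise level can have. All of them occur with positive
weights.

\emph{A first-order transition.} Take $q=x^2-x^4$, $\rho=1$ and
$\varepsilon<\min(\eta_0,1/4)$. Then $Q(1/\sqrt2)>0$. The maximum $\eta_1$ of
$\eta^*$ thus exceeds $\eta_c$, and it is attained at some $s_1>0$. For
$\eta\le\eta_1$ we have $T_\eta(s_1)\ge s_1$, and so $\Psi\ge s_1$. For
$\eta>\eta_1$ we have $\Psi=0$. The order parameter jumps at $\eta_1$.

For $\eta_c<\eta<\eta_1$ the disordered state is attracting while the ordered
state persists, so there is hysteresis. In particular the value $\eta_c$
computed in \cite{HA} is not the noise at which this network loses its order.
The coefficients of $M$ are continuous in $P_c$ for the total variation
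distance, so the same behavior holds for all nearby laws of positive weights.

\emph{Many ordered states.} Take $q=-x^2\prod_{i=1}^{2r-1}(x^2-i^2)$,
$\rho=2r$ and $\varepsilon$ small. Then $Q$ has $r$ positive zeros at which
$Q'<0$. At $\eta=\eta_c$ each of them is a fixed point with
$0\le T_\eta'(s)=1+(1-2\eta)sR'(s)<1$. Any number of attracting ordered states
can therefore coexist.

\emph{Oscillations and chaos.} Let $g$ be a polynomial that permutes
$1,\dots,p$ cyclically and has zero derivative at these points. This cycle
persists under small analytic perturbations. Theorem \ref{thm:dynamics} thus
gives a network whose magnetization has an attracting cycle of exact period
$p$.

With $g=-x^2$ and $\rho=3$, the noise acts as the parameter of the quadratic
family $\mu-x^2$. For small $\varepsilon$, one and the same network has an
attracting fixed point at $\mu=0$ and an attracting cycle of period two at
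$\mu=1$. At $\mu=3$ the rescaled map sends each of the intervals
$\pm[1/2,5/2]$ over $[-5/2,5/2]$. This is a horseshoe, so the map has periodic
orbits of every period and topological entropy at least $\log2$.

\section{Conclusions}\label{sec:conclusions}

The second-order transition of \cite{HA} holds at every connectivity $K\ge3$
for positive unimodal weights. It does not follow from random wiring and
independent weights alone, even when the weights are positive and have a smooth
density. At large connectivity such weights can produce a first-order
transition, every exponent $1/(2k)$, and any number of ordered states. With a
vanishing fraction of inhibitory weights, the magnetization can imitate any
polynomial map.

The constructions need large $K$, and the prescribed behavior lives on the
scale $K^{-1/2}$. We have not determined the smallest connectivity at which
positive weights allow a discontinuous onset of order, or the largest jump that
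they can produce there. Nor have we studied how these structures are rounded in
a finite network.

\begin{thebibliography}{99}

\bibitem{ADHKL} M.~Aldana, V.~Dossetti, C.~Huepe, V.~M. Kenkre and H.~Larralde.
Phase transitions in systems of self-propelled agents and related network
models. \emph{Phys. Rev. Lett.}, 98:095702, 2007.

\bibitem{AL} M.~Aldana and H.~Larralde. Phase transitions in scale-free neural
networks: departure from the standard mean-field universality class.
\emph{Phys. Rev. E}, 70:066130, 2004.

\bibitem{Avram} F.~Avram. Threshold networks: global convergence, arbitrary
multistability, and cusp bifurcations. arXiv:2611.41786, 2026.

\bibitem{BF} P.~C. Bellec and T.~Fritz. Optimizing over iid distributions and
the Beat the Average game. arXiv:2412.15179, 2024.

\bibitem{Chen} H.~Chen, C.~Shen, H.~Zhang, G.~Li, Z.~Hou and J.~Kurths.
First-order phase transition in a majority-vote model with inertia.
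\emph{Phys. Rev. E}, 95:042304, 2017.

\bibitem{DP} B.~Derrida and Y.~Pomeau. Random networks of automata: a simple
annealed approximation. \emph{Europhys. Lett.}, 1:45--49, 1986.

\bibitem{ES} W.~S. Evans and L.~J. Schulman. On the maximum tolerable noise of
$k$-input gates for reliable computation by formulas. \emph{IEEE Trans. Inform.
Theory}, 49:3094--3098, 2003.

\bibitem{HL} J.~L. Hodges and E.~L. Lehmann. Matching in paired comparisons.
\emph{Ann. Math. Statist.}, 25:787--791, 1954.

\bibitem{Hopfield} J.~J. Hopfield. Neural networks and physical systems with
emergent collective computational abilities. \emph{Proc. Natl. Acad. Sci. USA},
79:2554--2558, 1982.

\bibitem{HA} C.~Huepe and M.~Aldana-Gonz\'alez. Dynamical phase transition in a
neural network model with noise: an exact solution. \emph{J. Stat. Phys.},
108:527--540, 2002. arXiv:cond-mat/0202411.

\bibitem{Kauffman} S.~A. Kauffman. Metabolic stability and epigenesis in
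randomly constructed genetic nets. \emph{J. Theor. Biol.}, 22:437--467, 1969.

\bibitem{KOT} {\L}.~Ku\'smierz, S.~Ogawa and T.~Toyoizumi. Edge of chaos and
avalanches in neural networks with heavy-tailed synaptic weight distribution.
\emph{Phys. Rev. Lett.}, 125:028101, 2020.

\bibitem{MMP} A.~Makur, E.~Mossel and Y.~Polyanskiy. Broadcasting on random
directed acyclic graphs. \emph{IEEE Trans. Inform. Theory}, 66:780--812, 2020.

\bibitem{Peixoto} T.~P. Peixoto. The behavior of noise-resilient Boolean
networks with diverse topologies. \emph{J. Stat. Mech.}, P01006, 2012.

\bibitem{WPR} L.~Wang, E.~E. Pichler and J.~Ross. Oscillations and chaos in
neural networks: an exactly solvable model. \emph{Proc. Natl. Acad. Sci. USA},
87:9467--9471, 1990.

\bibitem{Wintner} A.~Wintner. \emph{Asymptotic Distributions and Infinite
Convolutions}. Edwards Brothers, Ann Arbor, 1938.

\end{thebibliography}
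\end{document}
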